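# Tie-respecting bootstrap methods for the entire spectrum of a covariance operator

Claude

*Autonomous unpublished manuscript*

The tie-respecting bootstrap (TRB) is known to estimate consistently the joint distribution of a fixed number of eigenvalue estimators and of the trace. We show that, with one safeguard added, it estimates the distribution of the whole empirical spectrum. Multiplicities and spacings are unrestricted. Under a fourth moment alone, the TRB is consistent for the full eigenvalue sequence in $\ell^2$, and for the fluctuations of all tail sums about their means in the supremum norm. For the errors of the tail sums, bias included, we obtain an exact criterion: when the principal components have bounded kurtosis, the TRB is consistent in the supremum norm if and only if the $j$th eigenvalue is $o(j^{-3/2})$. A corresponding criterion holds for every doubling weight sequence, and no other method can lower the exponent $3/2$. The results give asymptotically exact confidence bands for the proportion of explained variance, simultaneously over all numbers of components.

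## 1. Introduction

The conventional bootstrap fails for estimators of tied eigenvalues. Hall, Lee, Park and Paul (2009) repaired it by locating the ties empirically and rescaling the principal components before resampling. Their Theorem 3 states that, under a fourth-moment condition, this tie-respecting bootstrap (TRB) is consistent for any fixed, finite set of eigenvalues together with the trace. In applications, however, the number of components is usually chosen after looking at the whole curve of explained variance. Inference that remains valid after such a choice needs a theorem about the whole curve.

In this paper we prove such a theorem. Write $\theta_1\ge\theta_2\ge\cdots$ for the eigenvalues and $T_k=\sum_{j>k}\theta_j$ for the variance left unexplained by $k$ components. We change the TRB in one respect: a group of empirical eigenvalues is pooled only if its members differ by a factor of at most two. Section 3.4 shows that some change is needed.

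With no assumption beyond those of Hall *et al.*, Theorem 2 extends their conclusion to all eigenvalues in $\ell^2$, and to all centred tail sums in the supremum norm. Our main result, Theorem 3, treats the tail sums together with their bias. For bounded kurtosis and doubling weights $w_k$, the TRB is consistent in the weighted supremum norm if and only if
$$k^{1/2}w_kT_k\to0 .$$
This condition is forced by the fact that a sample covariance has rank less than $n$. The content of the theorem is that there is no other obstruction, however the ties and near-ties are arranged. Theorem 4 shows that, at polynomial decay rates slower than the threshold, no distribution estimator is consistent throughout the model.

The results for tail sums do not follow from the delta method and the usual central limit theorem for covariance operators. That theorem holds in the Hilbert–Schmidt norm, in which the sequence of tail sums is not even continuous. We use instead a maximal inequality with no logarithmic or dimensional factor (Theorem 1), a perturbation bound that involves no spacings, and an argument that transfers this bound to the resampling distribution.

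Limit theory for finitely many, possibly tied, eigenvalues goes back to Anderson (1963) and, for functional data, to Dauxois *et al.* (1982). The bootstrap for eigenvalues was studied by Beran and Srivastava (1985), Eaton and Tyler (1991) and Dümbgen (1993). Koltchinskii and Giné (2000) proved $\ell^2$ limit theorems for spectra of kernel matrices, and the non-bootstrap half of our Theorem 2(a) is a result of that type.

More recent distribution theory concerns an initial segment of the spectrum that satisfies separation conditions. Yao and Lopes (2023) gave bootstrap rates for a fixed number of separated eigenvalues. Jirak (2016) and Jirak and Wahl (2023) obtained expansions for eigenvalues of growing index under conditions on relative spacings. Cai *et al.* (2026) proved a Gaussian approximation for the largest standardized error among the first $O(n^\gamma)$ eigenvalues, for small $\gamma$ and polynomially bounded inverse spacings. Dinh *et al.* (2026) allowed arbitrary spacings inside a separated leading block of bounded size. These papers address matters that we do not, such as convergence rates, noisy observation or growing effective rank. We know of no earlier bootstrap theorem that covers the entire spectrum with arbitrary ties, or of an exact condition for one.

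Bounds that need no spacing conditions, for a tail sum or reconstruction error at a given $k$, were developed by Shawe-Taylor *et al.* (2005), Blanchard *et al.* (2007) and Reiß and Wahl (2020). They do not provide a limit distribution for the whole curve. The sources of our techniques are noted where they are used.

## 2. Methodology

### 2.1. Background

Let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from the distribution of $X$, which takes values in a real separable Hilbert space $\mathcal H$. This covers both vectors and random functions. The covariance operator $K\ne0$ is estimated by
$$\widehat K=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X).$$
For a positive semi-definite, trace-class operator $L$, let $\theta_1(L)\ge\theta_2(L)\ge\cdots$ be its eigenvalues, completed by zeros if necessary. Put $T_k(L)=\sum_{j>k}\theta_j(L)$ for $k\ge0$.

We write $\theta_j,T_k$ when $L=K$, and $\hat\theta_j,\widehat T_k$ when $L=\widehat K$. The corresponding orthonormal eigenvectors are $\psi_j$ and $\hat\psi_j$, and the principal components are $\xi_j=\langle X-EX,\psi_j\rangle$. The proportion of variance explained by $k$ components is $\rho_k=1-T_k/T_0$, with estimator $\hat\rho_k=1-\widehat T_k/\widehat T_0$.

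### 2.2. Tie diagnostics and adjusted eigenvalue estimators

Let $\mathcal J_1,\mathcal J_2,\dots$ be the successive maximal sets of indices on which $\theta_j$ is constant and positive. There may be finitely or infinitely many. A tie diagnostic is a data-based partition of the positive integers into successive intervals $\widehat{\mathcal J}_1,\widehat{\mathcal J}_2,\dots$. Like Hall *et al.*, we require only that
$$P(\widehat{\mathcal J}_\ell=\mathcal J_\ell)\to1\qquad\text{for each fixed block }\mathcal J_\ell.\tag{2.1}$$
One example is the threshold diagnostic, which puts $j$ and $j+1$ together when $\hat\theta_j-\hat\theta_{j+1}\le\hat z$. It satisfies (2.1) if $E\|X\|^4<\infty$, and $\hat z\to0$ and $n^{1/2}\hat z\to\infty$ in probability.

On each diagnosed block $\widehat{\mathcal J}$, define
$$\tilde\theta_j=\begin{cases}|\widehat{\mathcal J}|^{-1}\sum_{i\in\widehat{\mathcal J}}\hat\theta_i,&\text{if }0<\max_{i\in\widehat{\mathcal J}}\hat\theta_i\le2\min_{i\in\widehat{\mathcal J}}\hat\theta_i,\\[2pt] \hat\theta_j,&\text{otherwise.}\end{cases}\tag{2.2}$$
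The ratio condition is our safeguard. Any fixed true block passes it with probability tending to 1. The sequence $\tilde\theta_j$ is non-increasing, has sum $\widehat T_0$, and satisfies $\tilde\theta_j\le2\hat\theta_j$.

### 2.3. The bootstrap algorithm and confidence bands

Put
$$A=I+\sum_{j:\hat\theta_j>0}\{(\tilde\theta_j/\hat\theta_j)^{1/2}-1\}\,\hat\psi_j\otimes\hat\psi_j ,$$
so that $\|A\|^2\le2$. Draw $X_1^\dagger,\dots,X_n^\dagger$ with replacement from $\mathcal X$, and let $K^\dagger$ be their sample covariance. The TRB resample is $X_i^*=\bar X+A(X_i^\dagger-\bar X)$. Its population covariance given $\mathcal X$, and its sample covariance, are
$$\widetilde K=A\widehat KA,\qquad K^*=AK^\dagger A.$$
Quantities computed from $\widetilde K$ carry a tilde, and those computed from $K^*$ carry a star. We write $E^*$ for expectation given $\mathcal X$.

Choose positive weights $w_0,w_1,\dots$ with the doubling property
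$$C_w^{-1}\le w_j/w_k\le C_w\qquad\text{for }1\le k\le j\le2k,\tag{2.3}$$
where $C_w$ is a constant. An example is $w_k=(k+1)^b$. Let $\hat x$ and $\hat y$ be the conditional $(1-\alpha)$-quantiles of $\sup_j|\theta_j^*-\tilde\theta_j|$ and $\sup_kw_k|\rho_k^*-\tilde\rho_k|$, respectively. Only indices less than $n$ contribute to these suprema. Our simultaneous bands are
$$\hat\theta_j\pm\hat x,\qquad j\ge1,\tag{2.4}$$
$$\hat\rho_k\pm\hat y/w_k,\qquad k\ge1.\tag{2.5}$$

## 3. Theoretical properties

### 3.1. Fluctuations of the conventional estimators

We assume that
$$\mu^2=E\|X-EX\|^4<\infty.\tag{3.1}$$
This is implied by condition (4.2) of Hall *et al.* Our first result says that the entire curve of tail sums fluctuates on the same scale as a single sample mean.

**Theorem 1.** *Under* (3.1), *for every $n\ge1$,*
$$E\sup_{k\ge0}(\widehat T_k-E\widehat T_k)^2\le100\,\mu^2/n.$$

### 3.2. Consistency under a fourth moment alone

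Define random sequences $\widehat Z$ and $\widehat V$, indexed from zero, by
$$\widehat V_k=n^{1/2}(\widehat T_k-T_k),\qquad \widehat Z_0=\widehat V_0,\qquad \widehat Z_j=n^{1/2}(\hat\theta_j-\theta_j)\quad(j\ge1).$$
Their bootstrap versions are
$$V_k^*=n^{1/2}(T_k^*-\widetilde T_k),\qquad Z_0^*=V_0^*,\qquad Z_j^*=n^{1/2}(\theta_j^*-\tilde\theta_j)\quad(j\ge1).$$
Theorem 3 of Hall *et al.* is printed with the centring $\hat\theta_j$. At a tie the centring must be $\tilde\theta_j$, and we read their theorem in that way.

Let $(G,Z_0)$ be a centred Gaussian pair, consisting of a Hilbert–Schmidt operator and a scalar, with the covariance structure of $((X-EX)\otimes(X-EX),\|X-EX\|^2)$. Let $\Pi_\ell$ be the eigenprojection of $K$ belonging to $\mathcal J_\ell$. Define $Z_j$, $j\in\mathcal J_\ell$, to be the eigenvalues, in decreasing order, of $\Pi_\ell G\Pi_\ell$ on the range of $\Pi_\ell$. Put $Z_j=0$ if $\theta_j=0$, and put $V_k=Z_0-\sum_{1\le j\le k}Z_j$.

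Let $c_0$ be the space of sequences tending to zero, with the supremum norm. For two distributions on sequences, let $d$ be the supremum of the difference between their expectations of $f$, over measurable $f$ with $|f|\le1$ and $|f(x)-f(y)|\le\|x-y\|$. The norm is the supremum norm unless $\ell^2$ is specified. We write $\Rightarrow$ for convergence in distribution. We write $\Rightarrow_*$ when the $d$-distance from the conditional distribution, given $\mathcal X$, to the limit tends to zero in probability.

**Theorem 2.** *Assume* (2.1) *and* (3.1). *Then*

(a) *$\widehat Z\Rightarrow Z$ and $Z^*\Rightarrow_*Z$ in $\ell^2$;*

(b) *$\widehat V-E\widehat V\Rightarrow V-EV$ and $V^*-E^*V^*\Rightarrow_*V-EV$ in $c_0$.*

Restricting (a) to finitely many coordinates gives, for the rule (2.2), the conclusions of Theorems 1 and 3 of Hall *et al.*

### 3.3. A necessary and sufficient condition for consistency

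Confidence bands for $T_k$ or $\rho_k$ must also account for bias. Put $t_k=\theta_k+T_k/k$ and
$$\sigma_k^2=E\Big(\sum_j\frac{t_k}{t_k+\theta_j}\,\xi_j^2\Big)^2,$$
with $\sigma_k=0$ if $t_k=0$. Our kurtosis condition is that, for some finite $\kappa$,
$$E\Big(\sum_{j:\theta_j\le u}\xi_j^2\Big)^2\le\kappa\Big(\sum_{j:\theta_j\le u}\theta_j\Big)^2\qquad\text{for all }u>0.\tag{3.2}$$
By Minkowski's inequality, this follows from the customary assumption $E\xi_j^4\le\kappa\theta_j^2$. In particular it holds for Gaussian data. The $\xi_j$ need not be independent. We write $wV$ for the sequence $(w_kV_k)_{k\ge0}$.

**Theorem 3.** *Assume* (2.1), (2.3) *and* (3.1).

(a) *If*
$$k^{1/2}w_k\sigma_k\to0,\tag{3.3}$$
*then $w\widehat V\Rightarrow wV$ and $wV^*\Rightarrow_*wV$ in $c_0$.*

(b) *If* (3.2) *holds, then* (3.3) *and the following statements are all equivalent:*

(i) *$k^{1/2}w_kT_k\to0$;*

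(ii) *$w\widehat V$ converges in distribution in $c_0$;*

(iii) *the TRB is consistent, that is, the $d$-distance between the conditional distribution of $wV^*$ and the distribution of $w\widehat V$ tends to zero in probability.*

For $w_k=(k+1)^b$ with $b>-1/2$, condition (i) is equivalent to
$$\theta_j=o(j^{-3/2-b}).$$
Thus, under (3.2), the unweighted criterion is $\theta_j=o(j^{-3/2})$, and faster decay permits bands that narrow as $k$ increases.

Part (a) is also useful without (3.2). Dominated convergence gives $\sigma_k\to0$, so the weights $(k+1)^{-1/2}$ are admissible for every distribution satisfying (3.1). If $\|X\|$ is bounded, as in principal component analysis with a bounded kernel, then $\sigma_k^2=O(T_{\lfloor k/2\rfloor})$ by (4.13) below. In that case $\theta_j=o(j^{-2})$ suffices for $w_k\equiv1$.

**Corollary.** *Assume* (2.1) *and* (3.1), *and let $0<\alpha<1$.*

(a) *If $\operatorname{var}(\xi_j^2)>0$ for some $j$, then the probability that* (2.4) *covers every $\theta_j$ tends to $1-\alpha$.*

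(b) *If* (2.3) *and* (3.3) *hold, and $\operatorname{var}(\xi_j^2-\theta_j\|X-EX\|^2/T_0)>0$ for some $j$, then the probability that* (2.5) *covers every $\rho_k$ tends to $1-\alpha$.*

Consequently (2.5) covers $\rho_{\hat k}$ with asymptotic probability at least $1-\alpha$, for any data-dependent and possibly unbounded choice $\hat k$.

### 3.4. The need for a safeguard

Rule (2.11) of Hall *et al.* spreads the mass of the last diagnosed block evenly over its indices up to $n$. With that rule, Theorem 3 would be false.

To see this, take $X$ Gaussian with $\theta_j=j^{-a}$, where $a>3/2$, and use the threshold diagnostic. For $r=\lceil n^{1/(2a)}\rceil$ we have $\hat\theta_r\le\theta_r+\|\widehat K-K\|=O_p(n^{-1/2})$. Hence, with probability tending to 1, the last block contains every $j\ge r$. Its mass is then at least $\widehat T_r$, and $n^{1/2}\widehat T_r=n^{1/2}T_r+O_p(1)\to\infty$ by Theorem 3.

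At $k=\lfloor3n/4\rfloor$, even spreading gives $\widetilde T_k\ge\widehat T_r/4$. On the other hand, the proportion of the observations that appear in a resample tends to $1-e^{-1}<3/4$, so $T_k^*=0$ with probability tending to 1. Thus $\sup_k|V_k^*|\to\infty$ in probability, although $\widehat V$ converges. This does not conflict with the finite-dimensional theorem of Hall *et al.*

### 3.5. Optimality of the exponent

Suppose that $\mathcal H$ is infinite-dimensional. For $a>1$, let $\mathcal P_a$ be the class of distributions for which $\|X\|$ is bounded, (3.2) holds, and $j^a\theta_j$ is bounded away from zero and infinity. With $w_k=(k+1)^b$ and $b>-1/2$, the TRB is consistent throughout $\mathcal P_a$ when $a>3/2+b$. No procedure achieves this for an exponent below $3/2+b$.

**Theorem 4.** *Let $w_k=(k+1)^b$ and $1<a<3/2+b$.*

(a) *No estimator $\check T$ satisfies $\sup_kw_k|\check T_k-T_k|=O_p(n^{-1/2})$ under every distribution in $\mathcal P_a$.*

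(b) *No estimator of the distribution of $w\widehat V$ is consistent, in the distance $d$, under every distribution in $\mathcal P_a$.*

Theorem 4 excludes even pointwise consistency. At the boundary $a=3/2+b$ the TRB fails, by Theorem 3, but we make no claim there about other procedures. Our consistency results, like those of Hall *et al.*, concern a fixed distribution. They do not assert uniformity over spacings that shrink with $n$.

## 4. Technical arguments

### 4.1. Preliminary lemmas

We take $EX=0$ and, enlarging $\mathcal H$ if necessary, assume that it is infinite-dimensional. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\preceq$ is the semi-definite order. "Positive" means positive semi-definite and of trace class.

The norm $\|F\|_{(k)}$ is the sum of the $k$ largest singular values of $F$. It satisfies
$$\|F\|_{(k)}\le\min(k,\operatorname{rank}F)^{1/2}\|F\|_2,\qquad\|CFC^{\mathrm T}\|_{(k)}\le\|C\|^2\|F\|_{(k)},$$
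and $|\operatorname{tr}(CF)|\le\|C\|\,\|F\|_{(k)}$ if $\operatorname{rank}C\le k$.

For positive $L$ and $L'$ we use the standard facts
$$T_k(L)=\min_P\operatorname{tr}\{(I-P)L\},\qquad\theta_j(CLC^{\mathrm T})\le\|C\|^2\theta_j(L),\tag{4.1}$$
where $P$ ranges over orthogonal projections of rank at most $k$. We also use the Hoffman–Wielandt inequality (see Bhatia and Elsner (1994)),
$$\sum_j\{\theta_j(L)-\theta_j(L')\}^2\le\|L-L'\|_2^2.\tag{4.2}$$

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent copies of a centred $Y$ with $E\|Y\|^4=s^2$, and let $F$ be their sample covariance minus their population covariance. Then*
$$E\|F\|_2^2\le9s^2/n,\qquad E(\operatorname{tr}F)^2\le9s^2/n,\qquad\operatorname{var}\|F\|_{(k)}\le16s^2/n\quad(k\ge1).$$

**Proof.** Write $F=F_0-\bar Y\otimes\bar Y$, where $F_0$ is the centred average of the $Y_i\otimes Y_i$. Both $E\|F_0\|_2^2$ and $E(\operatorname{tr}F_0)^2$ are at most $s^2/n$, and $E\|\bar Y\|^4\le3s^2/n^2$. Replacing $Y_i$ by $Y_i'$ changes $\|F_0\|_{(k)}$ by at most $(\|Y_i\|^2+\|Y_i'\|^2)/n$. The Efron–Stein inequality therefore gives $\operatorname{var}\|F_0\|_{(k)}\le2s^2/n$. Minkowski's inequality completes the proof. □

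The next lemma is a standard first-order expansion; compare Eaton and Tyler (1991).

**Lemma 2.** *Let $L$ and $L+H$ be positive. Suppose that an eigenvalue $\theta>0$ of $L$ occupies exactly the indices $p+1,\dots,p+q$, and has distance $g$ from the rest of the spectrum. Let $\gamma_1\ge\dots\ge\gamma_q$ be the eigenvalues of the compression of $H$ to its eigenspace. If $h=\|H\|\le g/4$, then*
$$|\theta_{p+l}(L+H)-\theta-\gamma_l|\le2h^2/g,\qquad1\le l\le q.$$

**Proof.** Let $u$ lie in the eigenspace of $\theta$, and $v$ in the spectral subspace below $\theta$. Since $2h\|u\|\|v\|\le(2h^2/g)\|u\|^2+(g/2)\|v\|^2$,
$$\langle u+v,(L+H-\theta)(u+v)\rangle\le\langle u,Hu\rangle+(2h^2/g)\|u\|^2-h\|v\|^2.$$
As $-h\le\gamma_l$, the min–max principle gives the upper bound. For the lower bound take $v$ in the spectral subspace above $\theta$. The form is then at least $\langle u,Hu\rangle-(2h^2/g)\|u\|^2+h\|v\|^2$, and $h\ge\gamma_l$. □

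The following bound involves no spacings. Normalization by $(t+L)^{-1/2}$ is familiar from ridge regression; see Caponnetto and De Vito (2007).

**Lemma 3.** *Let $L$ and $L+H$ be positive, let $k\ge1$, and let $t>0$ satisfy $t\ge\theta_k(L)$. Put $B=\{t(t+L)^{-1}\}^{1/2}$, and let $Q_j$ project onto the orthogonal complement of the first $j$ eigenvectors of $L$. Then $Q_k\preceq2B^2$ and*
$$\max_{k\le j\le2k}|T_j(L+H)-T_j(L)|\le|\operatorname{tr}(Q_kH)|+6\|BHB\|_{(2k)}.$$

**Proof.** The first claim holds because $L\preceq tI$ on the range of $Q_k$. Fix $j\in[k,2k]$. The operator $B^{-1}(Q_k-Q_j)B^{-1}$ has rank at most $k$ and norm at most 2, so
$$|\operatorname{tr}(Q_jH)|\le|\operatorname{tr}(Q_kH)|+2\|BHB\|_{(2k)}.$$
By (4.1), $T_j(L+H)\le T_j(L)+\operatorname{tr}(Q_jH)$. This gives the upper bound.

For the lower bound we flatten the leading eigenvalues. Let $D$ be the function of $L$ that equals 1 at eigenvalues $\theta\le\theta_j(L)$, and equals $\{\theta_j(L)/\theta\}^{1/2}$ at larger ones. Then
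$$\|D\|\le1,\qquad\|DB^{-1}\|^2\le2,\qquad DQ_jD=Q_j,\qquad T_j(DLD)=T_j(L).$$
Let $P$ attain the minimum in (4.1) for $T_j\{D(L+H)D\}$. Then
$$\begin{aligned}T_j(L+H)&\ge\operatorname{tr}\{(I-P)D(L+H)D\}\\&\ge T_j(L)+\operatorname{tr}(Q_jH)+\operatorname{tr}\{(I-Q_j)DHD\}-\operatorname{tr}(PDHD).\end{aligned}$$
Both $I-Q_j$ and $P$ have rank at most $2k$. Each of the last two terms is therefore at most $2\|BHB\|_{(2k)}$ in absolute value. □

The last lemma adapts to general product measures the interpolation by biased signs due to Ivanisvili, van Handel and Volberg (2020). For $x\in\ell^1$ put $|x|_T=\sup_{k\ge0}|\sum_{j>k}x_j|$.

**Lemma 4.** *Let $f=f(X_1,\dots,X_n)$ take values in $\ell^1$, with $E\|f\|_{\ell^1}^2<\infty$. Let $X_1',\dots,X_n'$ be an independent copy of the sample. Let $\Delta_i$ be $f$ minus its value when $X_i$ is replaced by $X_i'$. Then*
$$E|f-Ef|_T^2\le\pi^2\sum_iE\|\Delta_i\|_{\ell^1}^2.$$

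**Proof.** First, if the $c_i$ are independent and centred with variance $s^2$, and the $x_i\in\ell^1$ are fixed, then
$$E\Big|\sum_ic_ix_i\Big|_T^2\le4s^2\sum_i\|x_i\|_{\ell^1}^2.\tag{4.3}$$
Indeed, the left side is convex and continuous in each $x_i$, and the unit ball of $\ell^1$ is the closed convex hull of the signed unit vectors. So we may suppose that each $x_i$ has one non-zero coordinate. Order the indices $i$ by decreasing position of that coordinate. The tail sums are then partial sums of independent centred variables, and Doob's inequality gives (4.3).

For $\eta\in\{0,1\}^n$, let $g(\eta)$ be the value of $f$ when $X_i$ is replaced by $X_i'$ for every $i$ with $\eta_i=1$. Let $D_i(\eta)$ be $g(\eta)$ minus its value with $\eta_i$ flipped. Take the $\eta_i$ to be independent Bernoulli$(p)$ variables, independent of both samples, and put $c_i=(\eta_i-p)/\{2p(1-p)\}$. Then
$$Ec_i=0,\qquad Ec_i^2=\{4p(1-p)\}^{-1},\qquad E\{c_i(2\eta_i-1)\}=1.$$
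Now $(2\eta_i-1)D_i$ is the increment of $g$ as its $i$th argument goes from 0 to 1, and it does not depend on $\eta_i$. Hence $(d/dp)E_\eta g=E_\eta\sum_ic_iD_i$, and
$$f(X_1',\dots,X_n')-f(X_1,\dots,X_n)=\int_0^1E_\eta\sum_ic_iD_i\,dp.$$
For every fixed $\eta$, exchangeability of each pair $(X_i,X_i')$ shows that $(D_i)_{i\le n}$ has the distribution of $(\Delta_i)_{i\le n}$. Thus $(D_i)_{i\le n}$ is independent of $\eta$, and (4.3) applies conditionally on it. Jensen's and Minkowski's inequalities yield
$$(E|f-Ef|_T^2)^{1/2}\le\int_0^1\{p(1-p)\}^{-1/2}dp\,\Big(\sum_iE\|\Delta_i\|_{\ell^1}^2\Big)^{1/2}.$$
The integral equals $\pi$. □

We shall use the following criterion for weak convergence in $\ell^2$ or $c_0$. It suffices that the finite-dimensional distributions converge and that the norm $R_{nm}$ of the part of the sequence beyond index $m$ satisfies
$$\lim_{m\to\infty}\limsup_{n\to\infty}P(R_{nm}>\varepsilon)=0\qquad\text{for each }\varepsilon>0.\tag{4.4}$$
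These conditions give tightness, and so also show that the limit lies in the space. Once the limit is known to lie in the space, $\Rightarrow_*$ follows from finite-dimensional $\Rightarrow_*$ convergence and (4.4) under the joint distribution of sample and resample. This is because truncation at $m$ changes the conditional distribution by at most $E^*\min(2,R_{nm})$ in the distance $d$.

### 4.2. Proof of Theorem 1

We prove a stronger bound, which is needed for Theorem 2. Put $\widehat L=n^{-1}\sum_iX_i\otimes X_i$ and $L_i=\widehat L-n^{-1}X_i\otimes X_i$. Fix $m\ge0$, and let $R_i$ project onto the orthogonal complement of the first $m$ eigenvectors of $L_i$. Note that $R_i$ is independent of $X_i$ and $X_i'$.

Adding $n^{-1}X_i\otimes X_i$ to $L_i$ decreases no eigenvalue. Therefore, by (4.1),
$$\sum_{j>m}|\theta_j(\widehat L)-\theta_j(L_i)|=T_m(\widehat L)-T_m(L_i)\le n^{-1}\|R_iX_i\|^2.$$
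Apply Lemma 4 to $f=(\theta_{m+j}(\widehat L))_{j\ge1}$. The last display gives $E\|\Delta_i\|_{\ell^1}^2\le4n^{-2}E\|R_1X_1\|^4$. Also $0\le T_k(\widehat L)-\widehat T_k\le\|\bar X\|^2$ for all $k$, and $E\|\bar X\|^4\le3\mu^2/n^2$. Consequently,
$$\Big\{E\sup_{k\ge m}(\widehat V_k-E\widehat V_k)^2\Big\}^{1/2}\le2\pi(E\|R_1X_1\|^4)^{1/2}+3\mu n^{-1/2}.\tag{4.5}$$
Taking $m=0$ proves the theorem, since $2\pi+3<10$.

For later use we bound the right side of (4.5) for general $m$. From now on, $Q_m$ denotes the projection of Lemma 3 for $L=K$, and $P_m=I-Q_m$. Since $\operatorname{tr}\{(R_1-Q_m)L_1\}\le0$,
$$\operatorname{tr}(R_1K)-T_m\le\operatorname{tr}\{(R_1-Q_m)(K-L_1)\}\le(2m)^{1/2}\|K-L_1\|_2.$$
Moreover $E\|K-L_1\|_2\le2\mu n^{-1/2}$ and $E\|R_1X_1\|^2=E\operatorname{tr}(R_1K)$. Thus, for every $\lambda>0$,
$$E\|R_1X_1\|^4\le\lambda\{T_m+3\mu(m/n)^{1/2}\}+E\{\|X\|^4\,1(\|X\|^2>\lambda)\}.\tag{4.6}$$

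### 4.3. Proof of Theorem 2

We give the bootstrap argument. The argument for $\widehat Z$ and $\widehat V$ is the same, with $(K,\widehat K)$ in place of $(\widetilde K,K^*)$ and with no need to treat $A$.

*Step 1: finite-dimensional distributions.* For independent, identically distributed, square-integrable elements of a separable Hilbert space, the central limit theorem holds, and its version for Efron's bootstrap holds almost surely (Giné and Zinn (1990)). Apply this to $(X\otimes X,\|X\|^2)$. The terms arising from $\bar X$ and $\bar X^\dagger$ have trace norm $O_p(n^{-1})$. Hence
$$n^{1/2}\big(K^\dagger-\widehat K,\ \operatorname{tr}(K^\dagger-\widehat K)\big)\Rightarrow_*(G,Z_0).\tag{4.7}$$
Every subsequence has a further subsequence along which, almost surely, the convergence in (4.7) holds and, for each $\ell$, $\widehat{\mathcal J}_\ell=\mathcal J_\ell$ eventually. It suffices to argue along that subsequence, for a fixed data sequence with these properties for which the strong laws used below also hold.

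Since $\widehat K\to K$, each fixed block $\mathcal J_\ell$ is eventually pooled. The corresponding eigenvalue of $\widetilde K$ converges to the true one, and its eigenprojection $\widehat\Pi_\ell$ converges in norm to $\Pi_\ell$. Its distance from the rest of the spectrum of $\widetilde K$ stays bounded away from zero.

Also $\|(A-I)\widehat\Pi_\ell\|\to0$, so $A\Pi_\ell\to\Pi_\ell$. The data lie in the closed range of $K$, so $A=I$ on the kernel of $K$. As $\|A\|^2\le2$, it follows that $A\to I$ strongly. Hence $AFA\to F$ in Hilbert–Schmidt norm, uniformly for $F$ in compact sets, and $G^*=n^{1/2}(K^*-\widetilde K)\Rightarrow G$.

For the trace, the conditional second moment of $Z_0^*-n^{1/2}\operatorname{tr}(K^\dagger-\widehat K)$ is at most
$$\frac2n\sum_i\langle X_i-\bar X,(A^2-I)(X_i-\bar X)\rangle^2+O(n^{-1}).$$
This tends to zero. To see so, use $\|A^2-I\|\le1$ to obtain
$$|\langle x,(A^2-I)x\rangle|\le\|(A^2-I)P_m\|\,\|x\|^2+\|x\|\,\|Q_mx\|,$$
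apply the strong law, and let $m\to\infty$. Therefore $(G^*,Z_0^*)\Rightarrow(G,Z_0)$.

Now apply Lemma 2 with $L=\widetilde K$ and $H=n^{-1/2}G^*$. Since $\widehat\Pi_\ell\to\Pi_\ell$, the finite-dimensional distributions of $Z^*$ converge to those of $Z$, and hence those of $V^*$ converge to those of $V$. If $K$ has finite rank, all coordinates beyond that rank vanish.

*Step 2: part* (a). We may suppose that $K$ has infinite rank. Let $m$ be the last index of a block, and let $\widehat P_m$ project onto the span of $\hat\psi_1,\dots,\hat\psi_m$. With probability tending to 1, $n^{-1/2}\|G^*\|<\tilde\theta_m-\tilde\theta_{m+1}$. The operator $\widetilde K+n^{-1/2}\widehat P_mG^*\widehat P_m$ is then positive, and its $j$th eigenvalue is $\tilde\theta_j$ for all $j>m$. Comparing it with $K^*$ by (4.2) gives
$$\sum_{j>m}(Z_j^*)^2\le\|G^*-\widehat P_mG^*\widehat P_m\|_2^2\Rightarrow\|G-P_mGP_m\|_2^2.$$
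The limit tends to zero as $m\to\infty$. This proves (4.4).

*Step 3: part* (b). For fixed $k$, Lemma 1 and (4.2) show that $E^*(V_k^*)^2$ is bounded. Hence $E^*V_k^*\to EV_k$, and the centred finite-dimensional distributions converge.

Inequalities (4.5) and (4.6) hold for every centred distribution with a fourth moment. Apply them to the conditional distribution of $A(X_1^\dagger-\bar X)$. Its fourth moment is bounded, and $\widetilde T_m\le2\widehat T_m\to2T_m$. The last term in (4.6) is at most
$$\frac4n\sum_i\|X_i-\bar X\|^4\,1(2\|X_i-\bar X\|^2>\lambda),$$
whose upper limit in $n$ tends to zero as $\lambda\to\infty$. Letting $n$, $m$ and $\lambda$ tend to infinity, in that order, proves (4.4).

### 4.4. Proof of Theorem 3

For part (a), finite-dimensional convergence was proved in Section 4.3. It remains to establish (4.4), and we may suppose that $K$ has infinite rank.

Let $k$ range over the powers of 2. Suppressing $k$ in the notation, put
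$$t=t_k,\qquad B=\{t(t+K)^{-1}\}^{1/2},\qquad H=\widehat K-K,\qquad H^\dagger=K^\dagger-\widehat K.$$
Then $\sigma_k^2=E\|BX\|^4$ and $T_k\le kt$. Since $Q_k\preceq2B^2$ we also have $T_k\le2\sigma_k$, so $wT$ and $w\widehat V$ belong to $c_0$. Below, $C$ denotes an absolute constant.

Call an array of non-negative variables $Y_{nk}$ *negligible* if $R_{nm}=\sup_{k\ge m}n^{1/2}w_kY_{nk}$ satisfies (4.4). Sums of negligible arrays are negligible. By (3.3), $k^{1/2}w_k\sigma_k\to0$, and so $w_k\sigma_k$ is summable over the powers of 2. Markov's inequality then shows that $Y_{nk}$ is negligible if
$$EY_{nk}\le C\sigma_k(k/n)^{1/2}\quad\text{and}\quad E|Y_{nk}-EY_{nk}|\le C\sigma_kn^{-1/2}.\tag{4.8}$$
In particular, $EY_{nk}\le C\sigma_kn^{-1/2}$ is sufficient.

*Step 1: four negligible arrays.* Define
$$\Lambda=|\operatorname{tr}(Q_kH)|,\quad\Lambda^\dagger=|\operatorname{tr}(Q_kH^\dagger)|,\quad M=\|BHB\|_{(4k)},\quad M^\dagger=E^*\|BH^\dagger B\|_{(4k)}.$$
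Lemma 1, applied to $Q_kX$ and to $BX$, gives (4.8) for $\Lambda$ and $M$. Applied conditionally on $\mathcal X$, together with $E\|B(X_1-\bar X)\|^4\le16\sigma_k^2$, it gives $E\Lambda^\dagger\le C\sigma_kn^{-1/2}$.

For $M^\dagger$, let $\nu_i$ be the number of times the $i$th observation is resampled. The $\nu_i$ are independent of $\mathcal X$, with $E\nu_i=1$ and $E\nu_i^2\le2$. We have
$$M^\dagger\le\Phi+M+E^*\|B\bar X^\dagger\|^2,\qquad\Phi=E^*\Big\|\frac1n\sum_i\nu_iB(X_i\otimes X_i-K)B\Big\|_{(4k)}.$$
Here $E\|B\bar X^\dagger\|^2\le2\sigma_k/n$ and $E\Phi\le(8k/n)^{1/2}\sigma_k$. Replacing $X_i$ by $X_i'$ changes $\Phi$ by at most $(\|BX_i\|^2+\|BX_i'\|^2)/n$, so the Efron–Stein inequality gives $\operatorname{var}\Phi\le2\sigma_k^2/n$. Thus $M^\dagger$ is negligible too.

By Lemma 3, $\max_{k\le j\le2k}|\widehat T_j-T_j|\le\Lambda+6M$. In view of (2.3), this proves $w\widehat V\Rightarrow wV$.

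*Step 2: replacing $B$ by its empirical version.* Put
$$\widehat B=\{t(t+\widehat K)^{-1}\}^{1/2},\qquad\hat\sigma^2=\frac1n\sum_i\|\widehat B(X_i-\bar X)\|^4,\qquad\widehat M=\|\widehat BH^\dagger\widehat B\|_{(4k)}.$$
We claim that
$$E\hat\sigma^2\le C\sigma_k^2,\qquad E^*\widehat M\le2M^\dagger+8M.\tag{4.9}$$
Under our moment assumptions, $t+\widehat K$ may be much smaller than $t+K$ in some directions. The proof counts those directions and treats them separately.

Let
$$S=t^{-1}B(t+\widehat K)B=I+t^{-1}BHB.$$
Then $S\succeq B^2$, so $S$ has a bounded inverse. Let $\Pi$ be the spectral projection of $S$ for eigenvalues less than $1/2$, and let $r$ be its rank. Since $\langle x,Sx\rangle\ge\|x\|^2/2$ on the range of $Q_k$, we have $r\le k$. The operator $BHB$ has $r$ eigenvalues below $-t/2$. Therefore
$$tr\le2M,\qquad t^2r\le4\|BHB\|_2^2.\tag{4.10}$$

Because $S=B\widehat B^{-2}B$, the operator $O=\widehat BB^{-1}S^{1/2}$ is orthogonal. Put
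$$y_i=S^{-1/2}B(X_i-\bar X)=O^{\mathrm T}\widehat B(X_i-\bar X).$$
Then $\sum_iy_i=0$ and $n^{-1}\sum_iy_i\otimes y_i=O^{\mathrm T}\widehat B\widehat K\widehat BO\preceq tI$. It follows that
$$\|y_i\|^2\le nt,\qquad\frac1n\sum_i\|\Pi y_i\|^2\le tr.\tag{4.11}$$
Also $\|(I-\Pi)S^{-1/2}\|^2\le2$, so $\|(I-\Pi)y_i\|^2\le2\|B(X_i-\bar X)\|^2$. Combining this with (4.10) and (4.11),
$$\hat\sigma^2\le\frac8n\sum_i\|B(X_i-\bar X)\|^4+2nt^2r\le\frac8n\sum_i\|B(X_i-\bar X)\|^4+8n\|BHB\|_2^2.$$
Lemma 1 now gives the first part of (4.9).

For the second part, put $F=S^{-1/2}BH^\dagger BS^{-1/2}$, so that $\widehat M=\|F\|_{(4k)}$. The decomposition $F=(I-\Pi)F(I-\Pi)+\Pi F+(I-\Pi)F\Pi$ gives
$$\widehat M\le2\|BH^\dagger B\|_{(4k)}+2r^{1/2}\|\Pi F\|_2.$$
The operator $F$ is the sample covariance of a resample from $y_1,\dots,y_n$, minus its population covariance. If $\bar y^\dagger$ is the mean of that resample, then (4.11) gives
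$$E^*\|\Pi F\|_2\le\Big(\frac1{n^2}\sum_i\|\Pi y_i\|^2\|y_i\|^2\Big)^{1/2}+\big(E^*\|\Pi\bar y^\dagger\|^2\,E^*\|\bar y^\dagger\|^2\big)^{1/2}\le2tr^{1/2}.$$
Thus $E^*\widehat M\le2M^\dagger+4tr\le2M^\dagger+8M$, which proves (4.9).

Lemma 1, applied conditionally, gives $E^*|\widehat M-E^*\widehat M|\le4\hat\sigma n^{-1/2}$. By (4.9) and Step 1, both $|\widehat M-E^*\widehat M|$ and $E^*\widehat M$ are negligible. Hence so is $\widehat M$.

*Step 3: the bootstrap tail sums.* Let $\widehat Q$ project onto the orthogonal complement of $\hat\psi_1,\dots,\hat\psi_{2k}$, and put
$$\widetilde\Lambda=|\operatorname{tr}(\widehat QAH^\dagger A)|\,1(\Lambda\le kt).$$
We show that
$$\max_{2k\le j\le4k}|T_j^*-\widetilde T_j|\le4\Lambda+2\Lambda^\dagger+\widetilde\Lambda+24\widehat M.\tag{4.12}$$

Suppose first that $\Lambda>kt$, so that $T_k<\Lambda$. By (4.1) and $\|A\|^2\le2$, for $j\ge k$,
$$0\le\widetilde T_j\le2(T_k+\Lambda)\le4\Lambda,\qquad0\le T_j^*\le2(T_k+\Lambda+\Lambda^\dagger)\le4\Lambda+2\Lambda^\dagger.$$
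So (4.12) holds in this case.

Suppose next that $\Lambda\le kt$. Then $k\hat\theta_{2k}\le\widehat T_k\le T_k+\Lambda\le2kt$, and hence $\tilde\theta_{2k}\le4t$. We may therefore apply Lemma 3 with $(L,H,k,t)$ replaced by $(\widetilde K,AH^\dagger A,2k,4t)$. Put $\widetilde B=\{4t(4t+\widetilde K)^{-1}\}^{1/2}$. The operators $A$, $\widetilde B$, $\widehat B$ and $\widehat Q$ commute. For $0<x\le2$ and $\theta\ge0$,
$$\frac{4tx}{4t+x\theta}\le\frac{4t}{t+\theta}.$$
Thus $A^2\widetilde B^2\preceq4\widehat B^2$, and $\|\widetilde BAH^\dagger A\widetilde B\|_{(4k)}\le4\widehat M$. This proves (4.12).

On the event $\Lambda\le kt$, which depends only on $\mathcal X$, we also have $A\widehat QA\preceq2A^2\widetilde B^2\preceq8\widehat B^2$. Lemma 1 gives $E^*\widetilde\Lambda\le24\hat\sigma n^{-1/2}$, so $\widetilde\Lambda$ is negligible by (4.9). All terms on the right of (4.12) are now known to be negligible. Together with (2.3), this proves (4.4) for $wV^*$ and completes part (a).

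*Step 4: part* (b). For any $k\ge1$ with $t=t_k>0$,
$$E\|BX\|^2\le kt+T_k=k\theta_k+2T_k\le2T_{\lfloor k/2\rfloor}.\tag{4.13}$$
Furthermore,
$$\|BX\|^2=\int_0^\infty\Big(\sum_{j:\theta_j\le u}\xi_j^2\Big)\frac{t\,du}{(t+u)^2}.$$
Minkowski's inequality and (3.2) give $\sigma_k\le\kappa^{1/2}E\|BX\|^2\le2\kappa^{1/2}T_{\lfloor k/2\rfloor}$. Hence (i) and (2.3) imply (3.3). By part (a), (3.3) implies (ii) and (iii).

Conversely, $\widehat K$, $\widetilde K$ and $K^*$ have rank less than $n$. At sample size $n$, the $n$th coordinates are therefore
$$w_n\widehat V_n=-n^{1/2}w_nT_n,\qquad w_nV_n^*=0.$$
Coordinates tend to zero uniformly on compact subsets of $c_0$, so (ii) implies (i) by tightness. The test function $f(x)=\min(1,|x_n|)$ shows that the distance in (iii) is at least $\min(1,n^{1/2}w_nT_n)$. Thus (iii) also implies (i).

### 4.5. Proof of the corollary

We begin with (b). We have the identity
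$$n^{1/2}w_k(\hat\rho_k-\rho_k)=w_k\{(T_k/T_0)\widehat V_0-\widehat V_k\}/\widehat T_0,$$
and the same identity holds for the bootstrap quantities. Theorem 3 gives $w\widehat T\to wT$ in $c_0$, in probability. Since $0\le\widetilde T_k\le2\widehat T_k$, and $\widetilde T_k\to T_k$ in probability for each $k$, also $w\widetilde T\to wT$ in probability. Hence both the sampling process and the bootstrap process converge in $c_0$ to
$$U_k=w_k\{(T_k/T_0)V_0-V_k\}/T_0.$$

It remains to show that $\sup_k|U_k|$ has a continuous distribution, since the coverage statement then follows by the usual quantile argument. Each $U_k$ is a positively homogeneous function of a finite-dimensional standard normal vector. Conditioning on the direction of that vector gives $P(|U_k|=c)=0$ for $c>0$. A positive supremum in $c_0$ is attained, so $\sup_k|U_k|$ has no positive atom.

Finally, $U=0$ implies that $Z_j=\theta_jZ_0/T_0$ for all $j$. Each compression $\Pi_\ell G\Pi_\ell$ is then a multiple of $\Pi_\ell$, and so $\langle\psi_j,G\psi_j\rangle=\theta_jZ_0/T_0$ for all $j$. By the variance assumption this has probability zero.

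Part (a) follows in the same way from Theorem 2(a), with $(Z_j)_{j\ge1}$ in place of $U$.

### 4.6. Proof of Theorem 4

The construction uses moment matching, as in lower bounds for symmetric properties of discrete distributions (Valiant (2011)).

Choose $\delta>0$ with $(1+\delta)(a-1-b)<1/2$, and an integer $q\ge2$ with $\delta(q-1)>1$. For $e\in\{0,1\}$ define the probability vector
$$p_l(e)=\frac{2+\cos\{(2l+e)\pi/q\}}{2q},\qquad1\le l\le q.$$
Its entries lie in $[1/(2q),3/(2q)]$, and its largest entry depends on $e$. Its power sums of orders $1,\dots,q-1$ do not depend on $e$. This is because the sum of a trigonometric polynomial of degree less than $q$, over $q$ equally spaced points, is invariant under shifts.

*The distributions.* For each level $m\ge1$ put $N_m=4^m$. Take orthonormal vectors $\phi_{mgl}$, for $m\ge1$, groups $1\le g\le N_m$ and labels $1\le l\le q$. The parameter consists of bits $e_m$ and permutations $\tau_{mg}$ of $\{1,\dots,q\}$. Given the parameter, let
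$$X=\sum_{m\ge1}\varepsilon_mN_m^{(1-a)/2}\phi_{m,g_m,l_m}.$$
Here the levels are independent, the $\varepsilon_m$ are independent symmetric signs, and $g_m$ is uniform. Given $g_m=g$, the label $l_m$ equals $l$ with probability $p_{\tau_{mg}(l)}(e_m)$.

The norm of $X$ is constant. Level $m$ contributes $N_m$ copies of the eigenvalue $N_m^{-a}p_l(e_m)$ for each $l$. Since $4^a>3$, all of these exceed the eigenvalues of level $m+1$. It follows that $j^a\theta_j$ is bounded away from zero and infinity.

Put $s_m=\sum_{i\ge m}N_i^{1-a}$. If $m$ is the first level with an eigenvalue at most $u$, then $\sum_{\theta_j\le u}\xi_j^2$ lies between $s_{m+1}$ and $s_m=4^{a-1}s_{m+1}$. So (3.2) holds with $\kappa=4^{a-1}$, and every one of these distributions belongs to $\mathcal P_a$.

*Reduction to testing.* Let $k_m=N_m+q\sum_{i<m}N_i$ and $n_m=\lfloor N_m^{1/(1+\delta)}\rfloor$. Then
$$T_{k_m}=s_m-N_m^{1-a}\max_lp_l(e_m),\qquad n_m^{1/2}w_{k_m}N_m^{1-a}\to\infty.$$
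Suppose that an estimator as in (a) exists. At sample size $n_m$, choose the value of $e_m$ for which $T_{k_m}$ is nearer to $\check T_{k_m}$. The error probability of this test tends to zero for every value of the parameter.

An estimator as in (b) also yields such a test. Since $k_m\ge n_m$, the variable $w_{k_m}\widehat V_{k_m}$ equals the constant $-n_m^{1/2}w_{k_m}T_{k_m}$ at sample size $n_m$. A median of the corresponding marginal of a consistent distribution estimator is within $o_p(1)$ of that constant.

*No such test exists.* Give the bits and permutations independent uniform distributions. By dominated convergence, the average error probability of the test would tend to zero.

Among $n_m$ observations, the probability that some group of level $m$ occurs at least $q$ times is at most
$$N_m(n_m/N_m)^q\le n_m^{1-\delta(q-1)}\to0.$$
Condition on the other levels of the sample, and on all signs and groups at level $m$. These variables are independent of $e_m$. Suppose that each group occurs fewer than $q$ times.

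Given $e_m$, the labels in different groups are independent. In a group that occurs $s<q$ times, the labels take the values $l^{(1)},\dots,l^{(s)}$ with probability
$$\frac1{q!}\sum_\tau\prod_{i=1}^sp_{\tau(l^{(i)})}(e_m).$$
This is a symmetric polynomial of degree $s$ in the entries of $p(e_m)$. It is therefore a polynomial in the power sums of order at most $s$, and does not depend on $e_m$. Hence every test of $e_m$ has average error probability at least $1/2-o(1)$. This contradiction proves both parts of the theorem.
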